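# Tight minimax rates for manifold estimation under Gromov–Hausdorff loss: positive reach, noiseless samples, Lipschitz densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a noiseless sample reveals the intrinsic geometry of a closed connected submanifold of dimension $d\ge2$. The manifold lies in a fixed compact set and has reach bounded below. The sampling density is Lipschitz and bounded away from zero. Up to constant factors, the minimax Gromov–Hausdorff risk is $n^{-7/6}(\log n)^{1/3}$ for $d=2$ and $n^{-4(d+2)/(d(2d+3))}(\log n)^{2/(2d+3)}$ for $d\ge3$. The same rates hold for the largest additive error in geodesic distance. They are polynomially faster than the Hausdorff rate $(\log n/n)^{2/d}$. If the density is only bounded above and below, no polynomial gain is possible.

**MSC subject classifications:** Primary 62C20, 62R30; secondary 62G05.

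**Keywords and phrases:** minimax rate, manifold estimation, geodesic distance, Gromov–Hausdorff distance, testing mixtures.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent draws from a distribution $Q$ carried by an unknown closed $d$-dimensional submanifold $M\subset\mathbb R^D$. We ask how accurately they determine the metric space $(M,d_M)$, where $d_M$ is geodesic distance.

The corresponding question about the position of $M$ is settled. For reach and density bounded below, Genovese et al. (2012) obtained Hausdorff risk $O((\log n/n)^{2/d})$, and Kim and Zhou (2015) proved the matching lower bound. Much of manifold learning, starting with Isomap (Tenenbaum et al., 2000), aims instead at $d_M$.

To our knowledge, the best guarantees for $d_M$ come from reconstructing $M$ and measuring distances on the reconstruction. This gives error $O((\log n/n)^{2/d})$; see Arias-Castro and Chau (2020) and Aamari et al. (2023). The first paper proves optimality for worst-case designs of a given covering radius. The second proves optimality, up to logarithms, for relative error. Neither determines the risk under random sampling for additive error or Gromov–Hausdorff loss. General sets of positive reach, where the known rates are slower, are studied by Taupin (2026).

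We show that the intrinsic geometry can be learned polynomially faster than the manifold can be located. For $d\ge2$, reach bounded below, and Lipschitz densities bounded away from zero, both intrinsic losses have minimax risk of order

$$
\psi_n=\begin{cases} n^{-7/6}(\log n)^{1/3},& d=2,\\[2pt] n^{-\frac{4(d+2)}{d(2d+3)}}(\log n)^{\frac{2}{2d+3}},& d\ge3.\end{cases}\tag{1}
$$

The lower bound (Theorem 1) already holds for uniform sampling. The estimator (Theorem 2) corrects a reconstruction using unusually close pairs of observations when $d\ge3$, and nearly collinear triples when $d=2$. Some regularity of the density is necessary: for merely bounded densities the exponent is $2/d$ (Theorem 4).

Our lower bound starts from the flattened ball of Genovese et al. and from Kim and Zhou's comparison of two mixtures of bumpy manifolds. In their argument some bump receives no observations. In ours some long thin tube receives many observations, but its length remains ambiguous.

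Several other ideas have precedents. Estimating quadratic functionals by U-statistics is classical (Bickel and Ritov, 1988). In variance estimation, Aronow and Lopatto (2026) exploit close pairs and hide a perturbation behind a random smooth function. Our triple kernels use Boolean sums (Gordon, 1971). Our chaining argument is that of nonlinear Young integration (Catellier and Gubinelli, 2016). The moment matching in Theorem 4 is of the kind used for unseen species (Wu and Yang, 2019).

Section 2 states the results and explains the exponents. Section 3 proves them from a sequence of lemmas, whose proofs are in Section 4.

## 2. Main theorems

Fix $2\le d<D$, $\kappa>0$, and a compact set $\mathcal K\subset\mathbb R^D$ containing a ball of radius larger than $\kappa$. The reach of $M$ is the supremum of the $r$ such that every point within distance $r$ of $M$ has a unique nearest point on $M$. Let $\mathcal M(\kappa)$ consist of the compact connected $d$-dimensional $C^1$ submanifolds without boundary that lie in $\mathcal K$ and have reach at least $\kappa$.

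Fix $0<b<1<B$. Let $\mathcal Q$ consist of the distributions on some $M\in\mathcal M(\kappa)$ whose density $q$ with respect to the uniform probability measure satisfies $b\le q\le B$. For $L\ge0$, let $\mathcal Q_L$ be the subclass in which $q$ is $L$-Lipschitz. Thus $\mathcal Q_0$ describes uniform sampling.

For $\mathcal P\subset\mathcal Q$ define

$$
R_n^{\rm GH}(\mathcal P)=\inf_{\hat X}\sup_{Q\in\mathcal P}\mathbb E\,d_{\rm GH}\big(\hat X,(M,d_M)\big),\qquad
R_n^{\infty}(\mathcal P)=\inf_{\hat d}\sup_{Q\in\mathcal P}\mathbb E\sup_{x,y\in M}|\hat d(x,y)-d_M(x,y)|.
$$

Here $\hat d$ is a function on $\mathbb R^D\times\mathbb R^D$, and $d_{\rm GH}$ is half the infimal distortion of a correspondence. We take $\hat X$ to be a finite metric space, which loses nothing because finite spaces are dense among compact ones. Estimators may be randomized.

**Every statement about $R_n$ applies to both risks.** Throughout, $n$ is large. Constants $c,C>0$ may change from line to line and may depend on $d,D,\kappa,\mathcal K,b,B,L$. Put

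$$
h=n^{-1/d},\qquad s=\min(2d+3,\,4d-2),\qquad \epsilon=(h\log n)^{1/s},\qquad\delta=h\epsilon .
$$

Then $\psi_n=\delta^2$ and $h\le\epsilon^6$.

The exponents can be read from a simple picture. A ripple of wavelength $\delta$ and height $\delta^2$ has bounded curvature and lengthens a geodesic by about $\delta^2$. It need only occupy a tube of radius $\delta$. A single observation cannot reveal its wavelength, but a pair at distance $\delta$ measures a slope. The tube holds about $n^2\delta^{2d-1}=\epsilon^{2d-1}/h$ such pairs.

The slope of the underlying manifold is uncertain to order $h$, so each pair carries information of order $(\delta^2/h^2)^2=\epsilon^4$. With probability about $\epsilon^{2d-1}$, however, a nearby third point is so nearly collinear with the pair that this uncertainty cancels. The second effect dominates only for $d=2$. The total information is $\epsilon^s/h$. It must reach order $\log n$ because there are polynomially many tubes.

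**Theorem 1.** *In the setting above, $R_n(\mathcal Q_0)\ge c\psi_n$.*

**Remark 1** (Unlabelled spaces). A Gromov–Hausdorff approximation does not say which tube is which, so differing in one tube need not separate two manifolds. We show that an approximation yields a polynomially long list of guesses for all the tube lengths. We then show that no list of that size is likely to contain the truth.

**Theorem 2.** *In the setting above, $R_n(\mathcal Q_L)\le C\psi_n$ for every fixed $L\ge0$.*

**Corollary 3.** *In the setting above, $R_n^{\rm GH}(\mathcal Q_L)\asymp R_n^\infty(\mathcal Q_L)\asymp\psi_n$ for every fixed $L\ge0$.*

**Remark 2** (Empty regions). A bump hidden in an empty ball of radius $r$ moves the manifold by order $r^2$, but changes distances by only $O(r^3)$. The empty balls that determine the Hausdorff rate are therefore harmless here.

**Theorem 4.** *For the class $\mathcal Q$ of bounded densities and every $a>0$, there is $c_a>0$ such that*

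$$c_a n^{-2/d-a}\le R_n(\mathcal Q)\le Cn^{-2/d}\log n .$$

Theorem 4 determines only the exponent for $\mathcal Q$. We make no claim about the computational cost of our estimators.

## 3. Proof of main results

The proof has five steps: (i) construction of manifolds with many tubes, (ii) a Hellinger bound for one cell, (iii) reduction of distances to an energy over a pilot manifold, (iv) representation of that energy by local statistics, and (v) control of their noise along all competing curves.

We write $B_r=B(0,r)$. We fix a smooth radial probability density $\phi$ on $\mathbb R^d$, positive exactly on $B_{1/2}$, and put $\phi_r=r^{-d}\phi(\cdot/r)$.

### 3.1. Construction of the tubes

Let $M_0$ be the boundary, in $\mathbb R^{d+1}\subset\mathbb R^D$, of the $\kappa'$-neighbourhood of a $d$-dimensional disc of radius $10\rho$. Choose $\kappa'>\kappa$ and $\rho>0$ so that $M_0$ fits in the interior of $\mathcal K$. Identify its top face with $B_{10\rho}$, with coordinates $(t,w)\in\mathbb R\times\mathbb R^{d-1}$.

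Let $n^{-1}\le h_0\le h$. For each $w_j\in2h_0\mathbb Z^{d-1}$ with $|w_j|\le\rho/10$, *tube* $j$ is a row of $\lfloor\rho/h_0\rfloor$ cubes of side $2h_0$, centred on the line $w=w_j$ and contained in $\{|t|\le\rho\}$. We call these cubes *cells*. There are $J\ge c/h_0$ tubes. Put $x_j^\pm=(\pm2\rho,w_j)$.

A *profile* is a random smooth function $G$ supported in $(-1,1)^d$, with $\|G\|_{C^2}\le C$, whose law is invariant under $w\mapsto-w$. Given two profiles $G^0,G^1$, draw independent fair bits $\tau_1,\dots,\tau_J$. On each cell of tube $j$, with centre $u_0$, raise the face to height

$$g(u)=\eta h_0^2\,G\big((u-u_0)/h_0\big),$$

where $G$ is a fresh copy of $G^{\tau_j}$.

The resulting manifold $M$ is the image of $M_0$ under an ambient diffeomorphism with first derivative $I+O(\eta h_0)$ and second derivative $O(\eta)$. Reach is stable under such maps (Federer, 1959, Theorem 4.19). Hence $M\in\mathcal M(\kappa)$ for a small constant $\eta$. Define

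$$\mathcal E_\tau=\mathbb E\int_{-1}^1\big(\partial_tG^\tau(t,0)\big)^2dt .$$

**Lemma 5.** *For small $\eta$, there are deterministic $\ell_0,\ell_1$ with $|\ell_1-\ell_0|\asymp h_0^2|\mathcal E_1-\mathcal E_0|$ such that, with probability tending to one,*

$$\max_j|d_M(x_j^-,x_j^+)-\ell_{\tau_j}|\le Ch_0^{5/2}\log n .$$

**Lemma 6.** *Equip the random manifold $M$ with a finite measure of mass at least $3n/2$ whose normalization lies in $\mathcal P$, and observe a Poisson process with this intensity. Suppose the pairs ($\tau_j$, data over tube $j$) are i.i.d. up to translation and independent of the remaining data. Let $\mathbb P_\tau$ be the law of the data over a tube with bit $\tau$. If*

$$|\mathbb P_0\wedge\mathbb P_1|\ge h_0^{1/2}\quad\text{and}\quad|\mathcal E_1-\mathcal E_0|\ge h_0^{2/5},$$

*then $R_n(\mathcal P)\ge ch_0^2|\mathcal E_1-\mathcal E_0|$.*

Here $|\mathbb P_0\wedge\mathbb P_1|$ is the testing affinity, one minus the total variation distance.

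### 3.2. Hiding a ripple

**Lemma 7.** *Fix $\lambda>0$. For every small $\epsilon_0>0$ there are profiles, with $C^2$ bound independent of $\epsilon_0$, such that:*

1. *$\mathcal E_1-\mathcal E_0\ge c\epsilon_0^2$.*
2. *If $\{x_i\}$ is a Poisson process of intensity $\lambda$ on $[-1,1]^d$, the two laws of $\{(x_i,G^\tau(x_i))\}$ have squared Hellinger distance at most $C\epsilon_0^s$.*

### 3.3. From distances to energies

We turn to the estimator. "With high probability" will mean with probability $1-O(n^{-2})$, uniformly in $Q$. Except on an event of exponentially small probability, we can extract from the data two independent Poisson samples of intensity $nQ/4$.

We use two standard consequences of the reach bound (Federer, 1959, Section 4; Aamari and Levrard, 2019). The nearest-point map $\pi$ onto $M$ is 2-Lipschitz within distance $\kappa/2$ of $M$. Also, within a fixed distance of each of its points, $M$ is a graph over its tangent space with uniformly Lipschitz derivative.

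It follows that the volume of $M$ is bounded above and below, and that its intrinsic diameter is at most a constant $D_0$. It also follows that two such manifolds at Hausdorff distance $\zeta$ have tangent spaces at angle $O(\sqrt\zeta)$ at points within $\zeta$ of each other.

**Charts.** From now on $\rho$ is a new small constant. Fix a sufficiently fine finite Hausdorff net of $\mathcal M(\kappa)$ and select the member closest to the first sample. At each point of a fixed $\rho/4$-net of that member, take tangent and normal coordinates.

With high probability, every point of $M$ is within $\rho/2$ of one of these origins, and in each chart $M\cap(B_{10\rho}\times B_{10\rho})$ is the graph of a function $f$ on $B_{10\rho}$ satisfying

$$|f(0)|,\ |Df(0)|\le\rho^2,\qquad \operatorname{Lip}(Df)\le\Lambda .\tag{2}$$

The constant $\Lambda$ does not depend on $\rho$. Only finitely many charts can occur, so it suffices to analyse one fixed chart satisfying (2).

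**The pilot.** Choose $f^\circ$ satisfying (2) and interpolating the first sample in the chart. Put

$$\tilde f=f^\circ*\phi_h,\qquad F(u)=(u,f(u)),\qquad\tilde F(u)=(u,\tilde f(u)).$$

Let $N(u)$ be the orthogonal projection onto the normal space of $\tilde F$ at $u$, and define

$$\nu=N(F-\tilde F),\qquad P=\tilde F+\nu,\qquad W=1+h^{-2}|f-\tilde f|+h^{-2}|Df-D\tilde f|^2 .$$

The field $\nu$ is known at every observation. By (2), $W(u)\asymp W(u')$ whenever $|u-u'|\le Ch$.

**Lemma 8.** *Fix $C_0$. With high probability $W\le C\log n$ on $B_{9\rho}$, and every curve $\gamma:I\to B_{8\rho}$ with $\frac12\le|\gamma'|\le\frac32$ and $|\gamma''|\le C_0$ satisfies*

$$\int_Ie^{cW(\gamma(t))}dt\le C(|I|+\sqrt h).\tag{3}$$

We work on this event. Put $\bar h=h\log n$, so that $\bar h^3\log n=o(\delta^2)$. Since $|D^2\tilde f|\le\Lambda$ and $|D^3\tilde f|\le C/h$, the product rule gives

$$|\nu|\le h^2W,\qquad|D\nu|\le Ch\sqrt W,\qquad\operatorname{Lip}(D\nu)\le C.\tag{4}$$

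For distinct $u_0,u_1\in B_{3\rho}$ let $T=|u_1-u_0|$. Let $\Gamma$ be the set of curves $\gamma:[0,T]\to\mathbb R^d$ from $u_0$ to $u_1$ whose derivative is $C_0$-Lipschitz. For small $\rho$, these curves stay within $\rho/2$ of the linearly parametrized chord, and their velocity is within $1/2$ of its unit direction. For a map $A$ write

$$E_A(\gamma)=\int_0^T|(A\circ\gamma)'|^2dt .$$

Let $\tilde\gamma$ minimize $E_{\tilde F}$ over $\Gamma$. Set $e(t)=\tilde\gamma'(t)$ and $\Gamma'=\{\gamma\in\Gamma:\|\gamma'-e\|_2\le\bar h\}$.

**Lemma 9.** *For $C_0$ large and then $\rho$ small, there is a map $P^\circ:B_{8\rho}\to M$ with the following properties.*

1. *If $u\in B_{3\rho}$ and $y-\tilde F(u)$ is normal to $\tilde F$ at $u$ with norm at most $\bar h^2$, then $|\pi y-P^\circ(u)|\le C\bar h^3$.*
2. *The distance $d_*=d_M(P^\circ(u_0),P^\circ(u_1))$ satisfies $d_*\ge T/2$ and $|E_{\tilde F}(\tilde\gamma)-d_*^2/T|\le Ch^2\log n$.*
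3. *There is $\gamma_*\in\Gamma'$ with $|E_P(\gamma_*)-d_*^2/T|\le C\bar h^3$ and*
$$E_P(\gamma)\ge d_*^2/T+\tfrac12\|\gamma'-\gamma_*'\|_2^2-C\bar h^3\qquad(\gamma\in\Gamma).$$

### 3.4. Local statistics

A *kernel of type $(k,r,m,v)$* is a family of real functions $\Psi_{u,e}(x_1,\dots,x_k)$, indexed by $u\in B_{6\rho}$ and $\frac12\le|e|\le\frac32$, that can be computed from the pilot and the pairs $(x_i,\nu(x_i))$.

We require $k\le3$, $\delta\le r\le h$, $\delta^2\le m\le h^2$ and $|\nabla_u^2\Psi|\le n^C$. We also require that $\bar\Psi=|\Psi|+\delta|\nabla_u\Psi|$ be supported in $B(u,Cr)^k$ and that

$$\int\bar\Psi_{u,e}\le CmW(u),\qquad\bar\Psi_{u,e}\le\frac{CmW(u)}v,\qquad\frac{n^kv}{r}\ge\Big(\frac m{\delta^2}\Big)^2\Big(\frac r\delta\Big)^{1/4}\log n.\tag{5}$$

The quantity $n^kv/r$ is the effective number of $k$-tuples available along a curve.

**Lemma 10.** *There is a list of kernels, with scales of the form $r=2^j\delta$, at most three per scale, and with $\sum m\le Ch^2$, such that for all $\gamma\in\Gamma'$,*

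$$\Big|E_P(\gamma)-E_{\tilde F}(\gamma)-\sum_\Psi\int_0^T\!\!\int\Psi_{\gamma(t),e(t)}(x)\,dx\,dt\Big|\le C\delta^2 .$$

For $Q\in\mathcal Q_L$, each sample projects to a Poisson process on $B_{10\rho}$ of intensity $np$, where $p$ is Lipschitz and bounded above and below. Build a histogram $\hat p$ from the first sample, with bin width $(\log n/n)^{1/(d+2)}$, and truncate it to the known range of $p$. Chernoff's bound gives, with high probability,

$$\sup_{B_{9\rho}}|p/\hat p-1|\le C(\log n/n)^{1/(d+2)}\le\epsilon^2.\tag{6}$$

Let $X_i$ be the projected points of the second sample, and put

$$S_\Psi(u,e)=\sum_{i_1,\dots,i_k\ \rm distinct}\frac{\Psi_{u,e}(X_{i_1},\dots,X_{i_k})}{\prod_{l=1}^kn\hat p(X_{i_l})}.$$

Expectations of these statistics are conditional on the first sample. Let $\mathcal U$ be a grid of mesh $n^{-2}$ in $B_{3\rho}$.

**Lemma 11.** *With high probability, for all kernels in the list, all distinct $u_0,u_1\in\mathcal U$ and all $\gamma\in\Gamma'$,*

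$$\Big|\int_0^T(S_\Psi-\mathbb ES_\Psi)(\gamma(t),e(t))\,dt\Big|\le C(\delta/r)^{1/16}\big(\delta^2+\delta\|\gamma'-\gamma_*'\|_2\big).$$

### 3.5. Proof of the theorems

*Proof of Theorem 1.* Take $h_0=h$ and the profiles of Lemma 7 with $\epsilon_0=c_0\epsilon$. Use the intensity $\lambda n\operatorname{vol}_M$, where $\lambda=2/\operatorname{vol}(M_0)$. Its normalization is uniform and its mass is at least $2n$.

On a rescaled cell, the projected intensity is $\lambda\sqrt{1+|\nabla g|^2}=\lambda(1+O(h^2))$. Replacing it by $\lambda$ costs $O(h^4)$ in squared Hellinger distance. The two laws for a cell are therefore at squared Hellinger distance at most

$$C(\epsilon_0^s+h^4)\le Cc_0^sh\log n .$$

A tube has $O(1/h)$ independent cells, so its Hellinger affinity is at least $n^{-Cc_0^s}$. The testing affinity is at least half the square of this, which exceeds $h^{1/2}$ for small $c_0$. Since $\epsilon^2\ge h^{1/3}$, Lemma 6 applies and gives $R_n(\mathcal Q_0)\ge ch^2\epsilon^2$. ∎

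*Proof of Theorem 2.* For distinct $u_0,u_1\in\mathcal U$ define

$$\hat E(\gamma)=E_{\tilde F}(\gamma)+\sum_\Psi\int_0^TS_\Psi(\gamma(t),e(t))\,dt,\qquad\hat d_0(u_0,u_1)=\Big(T\inf_{\Gamma'}\hat E\Big)_+^{1/2},$$

and put $\hat d_0(u_0,u_0)=0$.

By (5) and (6), $|\mathbb ES_\Psi-\int\Psi|\le Cm\epsilon^2W$. By (3), these biases contribute at most $Ch^2\epsilon^2=C\delta^2$ in total. Lemmas 10 and 11 now give

$$|\hat E(\gamma)-E_P(\gamma)|\le C\delta^2+C\delta\|\gamma'-\gamma_*'\|_2\qquad(\gamma\in\Gamma').$$

The quadratic term in Lemma 9(3) absorbs the last term, so $|\inf_{\Gamma'}\hat E-d_*^2/T|\le C\delta^2$. As $d_*\ge T/2$, we obtain $|\hat d_0-d_*|\le C\delta^2$.

It remains to join the charts. Let $\mathcal Z$ be the union of the sets $\tilde F(\mathcal U)$ over all charts. Call $y,y'\in\mathbb R^D$ *neighbours* if both are within $2\rho$ of the origin of one chart. In the first such chart, project each onto the pilot and round its parameter to $\mathcal U$. Let $\hat d_1(y,y')$ be the resulting value of $\hat d_0$. Points of $M\cup\mathcal Z$ lie within $Ch^2\log n$ of $M$, so Lemma 9(1) gives

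$$|\hat d_1(y,y')-d_M(\pi y,\pi y')|\le C\delta^2\quad\text{for neighbours }y,y'\in M\cup\mathcal Z.\tag{7}$$

Applied to a point of $M$ and to its projection on the pilot, Lemma 9(1) also shows that $\pi(\mathcal Z)$ is $C\delta^2$-dense in $M$.

Let $\hat d(y,y')$ be the least total $\hat d_1$-length of a chain of $\lceil D_0/\rho\rceil$ steps between neighbours, from $y$ to $y'$, with intermediate points in $\mathcal Z$. Truncate it at $D_0$. Then (7) holds for $\hat d$ and all $y,y'\in M\cup\mathcal Z$. The lower bound follows from the triangle inequality. The upper bound follows by dividing a shortest path into equal pieces and approximating the division points from $\pi(\mathcal Z)$. This controls the uniform loss.

For the other loss, equip $\mathcal Z$ with a pseudometric nearest to $\hat d$ in supremum norm, and identify points at distance zero. Since $d_M(\pi\cdot,\pi\cdot)$ is a competitor and $\pi(\mathcal Z)$ is $C\delta^2$-dense, the result is within $C\delta^2$ of $M$ in $d_{\rm GH}$.

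If any construction fails, output zero or a one-point space. Both losses are bounded, so the exceptional events contribute $O(n^{-2})=o(\delta^2)$. ∎

*Proof of Theorem 4.* Lemmas 8 and 9 do not use regularity of $q$. The preceding argument with $\hat d_0=(TE_{\tilde F}(\tilde\gamma))^{1/2}$ and Lemma 9(2) gives the upper bound.

For the lower bound we may assume $a<1$. Put $h_0=hn^{-a/2}$ and fix an integer $K$. Choose distinct $q_0,\dots,q_K$ close to 1. By Lagrange extrapolation to zero, there are numbers $a_i$ with

$$\sum_ia_i=1,\qquad\sum_ia_iq_i^k=0\quad(1\le k\le K).$$

Each cell receives a label $(\sigma,i)\in\{0,1\}\times\{0,\dots,K\}$ and the profile $\sigma\phi$. Over the ball where $\phi>0$, use projected intensity $2nq_i/\operatorname{vol}(M_0)$. Elsewhere use $2n/\operatorname{vol}(M_0)$ times volume. If the $q_i$ are close enough to 1, the mass exceeds $3n/2$ and the normalization belongs to $\mathcal Q$.

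The count in such a ball is Poisson with mean $\mu q_i$, where $\mu\asymp n^{-ad/2}$. In a tube with bit $\tau$, draw the labels independently with probabilities

$$\frac1{2(K+1)}+\tau\theta(2\sigma-1)a_ie^{\mu q_i},$$

where $\theta>0$ is a small constant.

The law of $i$ does not depend on $\tau$, so neither does the probability of an empty ball. For $1\le k\le K$, the probability of seeing $k$ points with a given $\sigma$ changes by $\pm\theta\sum_ia_i(\mu q_i)^k/k!=0$. Given the count, the projected positions are uniform. The total variation distance for a tube is therefore $O(\mu^{K+1}/h_0)$, which tends to zero for large $K$.

On the other hand, $\mathbb E\sigma$ changes by $\theta\sum_ia_ie^{\mu q_i}\to\theta$. Hence $\mathcal E_1-\mathcal E_0\ge c_a$, and Lemma 6 completes the proof. ∎

## 4. Proofs of auxiliary lemmas

### 4.1. Proof of Lemma 5

Fix a tube, put $T=4\rho$, and let $\gamma_0$ be the unit-speed segment from $x_j^-$ to $x_j^+$. Its lift has length below $5\rho$, so a shortest path stays over the top face. Hence $d_M(x_j^-,x_j^+)^2/T$ is the minimum of

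$$E(\gamma)=\int_0^T|\gamma'|^2+|(g\circ\gamma)'|^2$$

over curves $\gamma=\gamma_0+\xi$ in that face with $\xi(0)=\xi(T)=0$.

Put $V(t)=\int_0^t(\partial_t^2g\,\nabla g)(\gamma_0)$. Expanding the squares and integrating by parts gives

$$
\begin{aligned}
E(\gamma)-E(\gamma_0)&\ge\|\xi'\|_2^2-2\int(g\circ\gamma_0)''\,\big(g(\gamma)-g(\gamma_0)\big)\\
&\ge\|\xi'\|_2^2+2\int V\cdot\xi'-C\eta^2\|\xi\|_2^2\ \ge\ -2\|V\|_2^2 .
\end{aligned}
$$

The last step uses $\|\xi\|_2\le T\|\xi'\|_2$ and the smallness of $\eta$.

The increments of $V$ over cells are independent and $O(h_0^2)$. They are also centred: the first coordinate integrates to zero, and the others are odd under $w\mapsto-w$. Likewise $E(\gamma_0)-T$ is a sum of $O(1/h_0)$ independent terms of size $O(h_0^3)$, with total mean $\eta^2h_0^3\lfloor\rho/h_0\rfloor\mathcal E_{\tau_j}$.

By Hoeffding's inequality and a union bound, with probability tending to one every tube has $\|V\|_\infty\le h_0^{3/2}\log n$ and has $E(\gamma_0)$ within $h_0^{5/2}\log n$ of its mean. The lemma follows with

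$$\ell_\tau^2=T^2+T\eta^2h_0^3\lfloor\rho/h_0\rfloor\mathcal E_\tau .\qquad∎$$

### 4.2. Proof of Lemma 6

By independence, any rule guesses all the bits correctly with probability at most

$$\big(1-\tfrac12|\mathbb P_0\wedge\mathbb P_1|\big)^J\le\exp(-ch_0^{-1/2}).$$

A data-dependent list of at most $n^C$ bit vectors therefore contains the true vector with probability $o(1)$.

Let $\zeta=c_1|\ell_1-\ell_0|$ with $c_1$ small. With probability tending to one the Poisson sample has at least $n$ points, so any estimator can be run on $n$ of them chosen at random. We show that, on the event of Lemma 5, loss below $\zeta$ produces such a list containing the truth. The loss is then at least $\zeta$ with probability $1-o(1)$, which proves the lemma.

For the uniform loss, round each $\hat d(x_j^-,x_j^+)$ to the nearer of $\ell_0$ and $\ell_1$. This recovers every bit, because $h_0^{5/2}\log n=o(\zeta)$.

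Suppose instead that $d_{\rm GH}(\hat X,M)<\zeta$. Write $\hat d$ for the metric of $\hat X$, and take a maximal $3\zeta$-separated set $X'\subset\hat X$. There is a map $\iota:X'\to M$ with distortion at most $2\zeta$ and $5\zeta$-dense image. Its image is $\zeta$-separated, so $|X'|\le C\zeta^{-d}\le n^C$.

The balls $U^\pm=B((\pm2\rho,0),\rho)$ are flat and unperturbed, so $d_M$ is Euclidean on each of them. Fix affinely independent landmarks $p_0^\pm,\dots,p_d^\pm$ within $\rho/10$ of their centres. For each choice of $2(d+1)$ points $\hat p_i^\pm\in X'$, let $\hat x_j^\pm\in X'$ minimize

$$\max_i\big|\hat d(\,\cdot\,,\hat p_i^\pm)-|x_j^\pm-p_i^\pm|\big|,$$

and round $\hat d(\hat x_j^-,\hat x_j^+)$ as before. This gives at most $n^C$ bit vectors.

For one choice, each $\iota\hat p_i^\pm$ is within $5\zeta$ of $p_i^\pm$. The minimum above is then $O(\zeta)$. So $\iota\hat x_j^\pm$ lies in $U^\pm$, and its distances to the landmarks agree with those of $x_j^\pm$ up to $O(\zeta)$. Subtracting squared distances gives a fixed invertible linear system, whence $|\iota\hat x_j^\pm-x_j^\pm|\le C\zeta$. For small $c_1$, this choice recovers every bit. ∎

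### 4.3. Proof of Lemma 7

**The profiles.** Let $\chi$ be a tensor product of symmetrically mollified hat functions, supported in $[-2,2]^d$. Then $\sum_{z\in\mathbb Z^d}A(z)\chi(x-z)=A(x)$ for every affine $A$. For dyadic $l\in[\epsilon_0,1/32]$ put $\beta_l=l^{1/4}+(\epsilon_0/l)^{1/4}$, so that $\sum_l\beta_l\le C$. Define the *mask*

$$G_{\rm m}(x)=\sum_l\beta_ll^2\sum_{z\in l\mathbb Z^d,\ |z|_\infty\le3/4}\xi_{l,z}\,\chi\big((x-z)/l\big).$$

The $\xi_{l,z}$ are i.i.d., and their density is the fourth power of a nonnegative smooth compactly supported function.

For $z=(2i\epsilon_0,0)$ with $i\in\mathbb Z$ and $|z|\le1/2$, define the *ripple*

$$U_z^\tau(x)=\epsilon_0^2\,\phi\big((x-z)/\epsilon_0\big)\cos(\tau t/\epsilon_0+\theta_z),\qquad x=(t,w),$$

with independent uniform phases $\theta_z$. Set $G^\tau=G_{\rm m}+\sum_zU_z^\tau$. These are profiles with a uniform $C^2$ bound. Averaging over the phases gives

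$$\mathcal E_1-\mathcal E_0=\frac{\epsilon_0^2}2\sum_z\int\phi^2\Big(\frac{(t,0)-z}{\epsilon_0}\Big)dt\asymp\epsilon_0^2 .$$

**Centred shifts.** Let $\varphi^4$ be a density on a Euclidean space of fixed dimension, with $\varphi\ge0$ smooth and compactly supported. We claim that adding an independent centred vector $S$ with $|S|\le a$ moves this law by at most $Ca^2$ in Hellinger distance.

We may assume $a\le1$. Write $\varphi(x-S)=\varphi(x)+\Delta$, where $|\Delta|\le Ca$ and $|\mathbb E\Delta|\le Ca^2$. Then

$$|\mathbb E\varphi^4(x-S)-\varphi^4(x)|\le C\big(a^2\varphi^2(x)+a^4\big).$$

Treating $\varphi(x)\ge a$ and $\varphi(x)<a$ separately shows that the square roots differ by at most $Ca^2$. Both vanish outside a bounded set, which proves the claim.

**One ripple.** Extend the Poisson process to $\mathbb R^d$ and condition on it. Let $\mathsf H_z$ be the Hellinger distance between the laws of the values of $G_{\rm m}+U_z^0$ and $G_{\rm m}+U_z^1$ at the design points. It vanishes unless $B(z,\epsilon_0)$ contains two points, because $U_z^0(x)$ and $U_z^1(x)$ have the same law.

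Let $x_1,x_2$ be two points in this ball. Among the others, let $x_3,x_4$ be the nearest and second nearest to $x_1$. Put $L_i=\min(1,|x_i-x_1|)$, and let $\alpha$ be the sine of the angle between $x_2-x_1$ and $x_3-x_1$. We claim that

$$\mathsf H_z\le C\min(A_3,A_4/\alpha)^2,\qquad A_3=\min\Big(1,\frac{\epsilon_0}{L_3^{5/4}+\epsilon_0^{1/4}L_3^{3/4}}\Big),\qquad A_4=\frac{\epsilon_0}{L_4^{5/4}}.\tag{8}$$

Let $A$ be affine, with $|A(x_1)|\le C\epsilon_0^2$ and slope at most $\omega\ge\epsilon_0$. The function

$$\sum_{z'\in l\mathbb Z^d,\ |z'-x_1|_\infty\le4l}A(z')\,\chi\big((x-z')/l\big)$$

equals $A$ on $B(x_1,2l)$ and vanishes outside $B(x_1,6\sqrt d\,l)$. Adding it shifts boundedly many mask coefficients, each by at most $C\omega/(l\beta_l)$. We use this in two ways, with $C_1$ a large constant.

- If $L_3\ge C_1\epsilon_0$, take $l$ comparable to a small multiple of $L_3$. Let $A$ be the least-slope interpolant of $U_z^\tau$ at $x_1,x_2$. Its slope is $O(\epsilon_0)$.
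- If $L_4\ge C_1\max(\epsilon_0,L_3)$, take $l$ comparable to a small multiple of $L_4$ and interpolate at $x_1,x_2,x_3$. The slope is $O(\epsilon_0/\alpha)$.

In either case the coefficient shift reproduces the ripple at every design point. It is centred, being linear in the ripple values. Comparing each of the two laws with that of the mask alone gives the respective bound in (8). If the first condition fails, then $A_3\ge c$. If the second fails, then $A_4\ge cA_3$. So (8) always holds.

**Averaging.** Let $\mathsf n$ be the number of points in the cell. Changing the ripples one at a time bounds the conditional squared Hellinger distance by

$$\Big(\sum_z\mathsf H_z\Big)^2\le\mathsf n\sum_z\mathsf H_z^2 .$$

The expected number of pairs sharing a ball is $O(\epsilon_0^{2d-1})$. By the Mecke formula, given such a pair the other points still form a Poisson process.

For that process, the first two distances to $x_1$ have joint density $C(r_3r_4)^{d-1}e^{-cr_4^d}$ on $r_3<r_4$. Given these distances, the expected number of points within $2\sqrt d$ of $x_1$ is bounded. The variable $\alpha$ is independent of all distances, and $\mathbb P(\alpha\le y)\le Cy^{d-1}$. The squared Hellinger distance in the lemma is therefore at most

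$$C\epsilon_0^{2d-1}\,\mathbb E\min(A_3,A_4/\alpha)^4 .$$

Integrate first over $\alpha$. For $d\ge3$ the expectation is at most

$$C\,\mathbb EA_3^2A_4^2\le C\epsilon_0^4\,\mathbb E(L_3L_4)^{-5/2}\le C\epsilon_0^4 .$$

For $d=2$ it is at most

$$C\,\mathbb EA_3^3A_4\le C\epsilon_0\,\mathbb E\big[\min\big(1,(\epsilon_0/L_3)^{9/4}\big)L_4^{-5/4}\big]\le C\epsilon_0^3 .$$

In both cases the total is $C\epsilon_0^s$. ∎

### 4.4. Proof of Lemma 8

Let $v_0=0$ and let $v_1,\dots,v_d$ be the standard basis. Let $K(u)$ be the least integer $k\ge1$ for which each ball $B(u+khv_i,kh/(4d))$ contains a projected point of the first sample.

These points form a uniformly nondegenerate simplex on whose vertices $f-f^\circ$ vanishes. Taylor's formula bounds $f-f^\circ$ at $u$ by $CK^2h^2$ and its derivative by $CKh$. Mollification adds $O(h^2)$ and $O(h)$ respectively. Thus $W\le CK^2$.

For $k\le\bar k=\lceil C\sqrt{\log n}\rceil$ we have $\mathbb P(K(u)>k)\le Ce^{-ck^2}$, since $d\ge2$. So with high probability $K\le\bar k$ on any prescribed set of polynomial size. An $h$-net gives the first assertion.

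Now consider $\lceil2h^{-1/2}\rceil$ points spaced $h$ apart on a segment. For small $c$, the variables $\exp(c\min(K,\bar k)^2)$ at these points have bounded means and are at most $h^{-1/10}$. They split into $O(\bar k)$ independent families. By Hoeffding's inequality their average is at most $C$, except with probability smaller than any power of $n$. This holds simultaneously over a polynomial family of segments approximating all segments to within $h$.

On a time interval of length $\sqrt h$, the curve $\gamma$ stays within $Ch$ of its tangent line. Local comparability of $W$ gives (3) on such an interval, after decreasing $c$. Summing over intervals completes the proof. ∎

### 4.5. Proof of Lemma 9

Suppose $A,A'$ have bounded and uniformly Lipschitz derivatives. Writing the difference of squares as a product and integrating by parts gives

$$|E_A(\gamma)-E_{A'}(\gamma)|\le C\|A-A'\|_\infty\qquad(\gamma\in\Gamma).\tag{9}$$

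Write the tangential part of $F-\tilde F$ as $D\tilde F\,a$, so that $P=F-D\tilde F\,a$. As in (4), we have $|a|\le Ch^2\log n$, $|Da|\le C\bar h$ and $\operatorname{Lip}(Da)\le C$. Define $P^\circ(u)=F(u-a(u))$. Taylor's formula gives

$$|P^\circ-P|\le C\bar h^3,\qquad|P^\circ-\tilde F|\le Ch^2\log n.\tag{10}$$

For large $n$, the Lipschitz constants of $Da$ and $DP^\circ$ do not depend on $\rho$. Also $DP^\circ$ is within $C\rho$ of the inclusion $\mathbb R^d\to\mathbb R^D$. In particular $T/2\le d_*\le7\rho$.

For (1), the vector $y-P(u)$ is normal to the pilot and has length $O(\bar h^2)$. The pilot's tangent space makes an angle $O(\bar h)$ with that of $M$ at $P^\circ(u)$. So $y$ is within $C\bar h^3$ of the normal fibre of $M$ through $P^\circ(u)$. The Lipschitz property of $\pi$ gives the claim.

Let $\omega_*=P^\circ\circ\gamma_*$ be a constant-speed shortest path on $[0,T]$ between $P^\circ(u_0)$ and $P^\circ(u_1)$. Its length keeps it inside the chart. Shortest paths in a set of positive reach are $C^{1,1}$ (Lytchak, 2005). By the first variation, $\omega_*''$ is normal to $M$ almost everywhere, and (2) then bounds it by a constant. Hence $\gamma_*\in\Gamma$ for a suitable $C_0$ independent of $\rho$.

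For $\gamma=\gamma_*+\xi\in\Gamma$ and $\omega=P^\circ\circ\gamma$,

$$E_{P^\circ}(\gamma)-d_*^2/T=\int|\omega'-\omega_*'|^2-2\int\omega_*''\cdot(\omega-\omega_*).$$

Normality gives $|\omega_*''\cdot(\omega-\omega_*)|\le C|\xi|^2$. Moreover $|\omega'-\omega_*'|\ge\frac9{10}|\xi'|-C|\xi|$ and $\|\xi\|_2\le6\rho\|\xi'\|_2$. For small $\rho$ it follows that

$$E_{P^\circ}(\gamma)\ge d_*^2/T+\tfrac12\|\xi'\|_2^2.\tag{11}$$

By (9) and (10), $E_{\tilde F}$ and $E_{P^\circ}$ differ on $\Gamma$ by at most $Ch^2\log n$, which proves (2). With (11) this gives $\|\tilde\gamma'-\gamma_*'\|_2^2\le Ch^2\log n$, so $\gamma_*\in\Gamma'$. Finally $E_P$ and $E_{P^\circ}$ differ by at most $C\bar h^3$, which proves (3). ∎

### 4.6. Proof of Lemma 10

Since $\nu$ is normal to $\tilde F$,

$$E_P(\gamma)-E_{\tilde F}(\gamma)=-2\int_0^TD^2\tilde F(\gamma)[\gamma',\gamma']\cdot\nu(\gamma)\,dt+E_\nu(\gamma).$$

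Put $\nu_\delta=\nu*\phi_\delta$. By (4) and the symmetry of $\phi$, we have $|\nu_\delta-\nu|\le C\delta^2$.

**The linear term.** Take

$$\Psi_{u,e}(x)=-2\phi_\delta(x-u)\,D^2\tilde F(u)[e,e]\cdot\nu(x).$$

This has type $(1,\delta,h^2,\delta^d)$, because $n\delta^{d-1}=\epsilon^{d-1-s}\log n\ge\epsilon^{-4}\log n$. Replacing $\gamma'$ by $e$ costs $O(\bar h^3)$, and replacing $\nu$ by $\nu_\delta$ costs $O(\delta^2)$.

**The quadratic term for $d\ge3$.** Take

$$\Psi_{u,e}(x_1,x_2)=-\tfrac12\,\partial_e\phi_\delta(x_1-u)\,\partial_e\phi_\delta(x_2-u)\,|\nu(x_1)-\nu(x_2)|^2 .$$

Since $\int\partial_e\phi_\delta=0$, its integral is $|\partial_e\nu_\delta(u)|^2$. By (4) it has type $(2,\delta,h^2,\delta^{2d})$, as $n^2\delta^{2d-1}=\epsilon^{-4}\log n$. Replacing $e$ by $\gamma'$ costs $O(\bar h^3)$, and (9) gives $|E_{\nu_\delta}-E_\nu|\le C\delta^2$.

**The quadratic term for $d=2$.** We first write $E_\nu$ in terms of collinear triples. We then spread those triples over a set of positive measure.

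*Step 1: an identity along a curve.* Extend $\gamma$ linearly beyond $[0,T]$. For $|y|\le\delta$ put $\varphi_y(t)=\nu(\gamma(t)+y)$. We have $|\varphi_y'-\varphi_0'|\le C\delta$, and the $\phi_\delta$-average of $\varphi_y$ is $\nu_\delta\circ\gamma$. With (9), this gives

$$\int\phi_\delta(y)\int_0^T|\varphi_y'|^2\,dt\,dy=E_\nu(\gamma)+O(\delta^2).\tag{12}$$

Fix $y$ and write $\varphi=\varphi_y$. For $\sigma\in[\frac13,\frac23]$ and $\bar\sigma=1-\sigma$, set

$$\mathsf D(r)=\int_0^T\frac{|\varphi(t+r)-\varphi(t)|^2}{r^2}dt,\qquad\mathsf T(r,\sigma)=\int_0^T\frac{|\varphi(t+\sigma r)-\bar\sigma\varphi(t)-\sigma\varphi(t+r)|^2}{\sigma\bar\sigma r^2}dt .$$

Both integrands are $O(\bar h^2)$, so shifting time by $O(r)$ changes either integral by $O(\bar h^2r)$. The variance of $\varphi'$ on an interval of length $r$ is $O(r^2)$. Hence $\mathsf D(r)=\int_0^T|\varphi'|^2+O(\delta^2)$ for $r\le\delta$.

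The identity $|A|^2/\sigma+|A'|^2/\bar\sigma-|A+A'|^2=|\bar\sigma A-\sigma A'|^2/(\sigma\bar\sigma)$ gives

$$\mathsf T(r,\sigma)=\sigma\mathsf D(\sigma r)+\bar\sigma\mathsf D(\bar\sigma r)-\mathsf D(r)+O(\bar h^2r).$$

Integrate against $dr/r$ on $[\delta,h]$, where the right side telescopes, and then in $\sigma$. With $c_*=\int_{1/3}^{2/3}2\sigma\log(1/\sigma)\,d\sigma$, we obtain

$$c_*\int_0^T|\varphi'|^2=\int_{1/3}^{2/3}\Big[\int_\delta^h\mathsf T(r,\sigma)\frac{dr}r+2\sigma\int_{\sigma h}^h\mathsf D(r)\frac{dr}r\Big]d\sigma+O(\delta^2).\tag{13}$$

Put $(t_1,t_2,t_3)=(0,\sigma,1)$. Both terms on the right involve an expression $r^{-2}|\sum_i\lambda_i\varphi(t+t_ir)|^2$, with bounded coefficients $\lambda_i=\lambda_i(\sigma)$ summing to zero. In the first term $\sum\lambda_it_i=0$. In the second, $r\ge h/3$.

Average over a time shift $z\in[0,r]$, and replace $\gamma(t+z+t_ir)$ by $\gamma(t)+(z+t_ir)e(t)$. The replacement changes the expression by at most $C\bar h^2(|\gamma'(t)-e(t)|+r)$. Together these operations cost $O(\bar h^3\log n)=o(\delta^2)$ in (13).

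*Step 2: spreading the triples.* Let $e^\perp$ be $e$ rotated by a right angle. For $a\in\mathbb R^3$ put

$$x_i=u+y+(z+t_ir)e+a_ie^\perp,\qquad\Theta(a)=r^{-2}\Big|\sum_i\lambda_i\nu(x_i)\Big|^2.\tag{14}$$

Step 1 expresses $E_\nu(\gamma)$ through $\Theta(0)$.

For $o\in\mathbb R^3$ let $\mathsf A_o\Theta(a)=\frac12\int_{-1}^1\Theta(a+\theta o)\,d\theta$. These operators commute. Let $\mathbf e_i$ be the coordinate vectors of $\mathbb R^3$, and let $o_i=(t_j-t_i)_{j=1}^3$. Moving along $o_i$ tilts the triple about its $i$th point. Define

$$w=\frac{r^2}h,\qquad l=\delta\Big(\frac r\delta\Big)^{1/4},\qquad\mathsf S=I-\prod_{i=1}^3(I-\mathsf A_{w\mathbf e_i}),\qquad\mathsf R=I-\prod_{i=1}^3(I-\mathsf A_{lo_i}).$$

Each term in the expansion of $\Theta$ depends on at most two coordinates of $a$. Hence $\mathsf S\Theta=\Theta$ exactly.

Next write $\nu(x_i)$ as an affine function of $a_i$ plus a remainder $b_i(a_i)=O(a_i^2)$. The operator $I-\mathsf R$ annihilates quadratic polynomials, since each of its factors lowers the degree by two. It also annihilates $b_i$ times an affine function, since that product is affine along $o_i$. Only the products $b_i\cdot b_j$ remain. Therefore

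$$\mathsf R\mathsf S\Theta(0)=\Theta(0)+O(l^4/r^2)=\Theta(0)+O(\delta^3/r).$$

The error integrates against $dr/r$ to $O(\delta^2)$.

*Step 3: the kernels.* Write $\mathsf R\mathsf S\Theta(0)=\int\Theta\,d\mu$, where $\mu$ is a signed sum of 49 probability measures. Fix one of the two terms in (13), and restrict $r$ to a dyadic block starting at $r_0=2^j\delta$. Push forward

$$c_*^{-1}\phi_\delta(y)\,dy\;\frac{dz}r\,\frac{dr}r\,d\sigma\;\mu(da)$$

under (14). Let $\Psi_{u,e}(x_1,x_2,x_3)$ be the resulting density multiplied by $\Theta$. It is observable, because the $e$-coordinates of the $x_i$ determine $r$ and $\sigma$. By (12), (13) and Step 2, these kernels represent $E_\nu(\gamma)$ with error $O(\delta^2)$.

It remains to check (5). The measure has bounded total variation and is carried by $B(u,Cr_0)^3$. Bound $\phi_\delta$ by a multiple of a product of uniform densities along $e$ and $e^\perp$. The three $e$-coordinates then have density $O(r_0^{-3})$.

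For the $e^\perp$-coordinates, each of the 49 terms contains independent uniform displacements along $\delta(1,1,1)$, some $lo_i$ and some $w\mathbf e_j$. Since $|\det((1,1,1),o_i,\mathbf e_j)|\ge1/3$, their conditional density is $O(1/(\delta lw))$. Derivatives in $u$ fall on $\phi_\delta$ and cost a factor $C/\delta$ each.

On the support, $|\sum\lambda_ix_i|\le Cw$. For the first term of (13), this holds because tilts preserve $\sum\lambda_ia_i$. For the second, it holds because $w\asymp r$. Taylor's formula and (4) give

$$\Theta\le Cr^{-2}\big(h\sqrt{W(u)}\,w+r^2\big)^2\le Cr_0^2W(u).$$

We may thus take $k=3$, $m=r_0^2$ and $v=r_0^3\delta lw$, with $l,w$ evaluated at $r_0$. Since $n=h^{-2}$ and $\epsilon^6=h\log n$,

$$n^3v/r_0=(r_0/\delta)^{17/4}\log n,$$

which is the last condition in (5). Finally, $\sum r_0^2\le Ch^2$. ∎

### 4.7. Proof of Lemma 11

Condition on the first sample, so that $e$ and $\gamma_*$ are deterministic. Fix a kernel and two endpoints, and put

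$$\vartheta=(\delta^2/m)^2(\delta/r)^{1/4}\le1,\qquad\vartheta_*=\vartheta+\sqrt h,\qquad\varsigma=\delta^2(\delta/r)^{1/16}.$$

Since $m\le h^2$ and $\sqrt h\le\epsilon^3$, we have $m\vartheta_*\le2\varsigma$.

**A fixed translate.** Let $\Phi$ be $\Psi$, $\bar\Psi$, or a component of $\delta\nabla_u\Psi$. For an interval $I\subset[0,T]$ and $|x|\le\rho$, put $U=\int_IS_\Phi(\gamma_*(t)+x,e(t))\,dt$. We claim that for every fixed $A$, with probability at least $1-n^{-A}$,

$$|U-\mathbb EU|\le C_A\,\varsigma\,(|I|+\vartheta_*)^{1/2}.\tag{15}$$

Partition the chart into cubes $\mathsf q$ of side $r$. Let $U_{\mathsf q}$ collect the tuples whose first point lies in $\mathsf q$, and let $W_{\mathsf q}$ be the value of $W$ at the centre of $\mathsf q$. The curve spends time $O(r)$ near any cube. So by (5), one tuple contributes at most $CmW_{\mathsf q}\vartheta/\log n$.

The variable $U_{\mathsf q}$ depends only on points within $Cr$ of $\mathsf q$, whose number is Poisson with mean $O((r/h)^d)$. Outside an event of probability below any prescribed power of $n$, all these counts are at most $K$. Here $K$ is a constant if $r\le h\sqrt\epsilon$, and $K=C\log n$ otherwise. In the latter case $r/\delta\ge\epsilon^{-1/2}$. In both cases, therefore, $K^k\le C(r/\delta)^{1/16}$.

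Let $U'_{\mathsf q}$ equal $U_{\mathsf q}$ when its count is at most $K$, and zero otherwise. By the Mecke formula, this truncation changes the total mean by an arbitrarily high negative power of $n$. With $\beta=CK^km\vartheta/\log n$ we have $|U'_{\mathsf q}|\le\beta W_{\mathsf q}$. Hence, by (5) and (3), for $j\ge2$,

$$\sum_{\mathsf q}\mathbb E|U'_{\mathsf q}|^j\le C^j\beta^{j-1}m\int_IW(\gamma_*+x)^j\,dt\le j!\,C^j\beta^{j-1}m\,(|I|+\sqrt h).$$

The cubes split into boundedly many independent families. Bernstein's inequality in moment form (Boucheron et al., 2013, Theorem 2.10) bounds the deviation by

$$C_A\Big(\sqrt{\beta m(|I|+\sqrt h)\log n}+\beta\log n\Big)\le C_AK^km\sqrt\vartheta\,(|I|+\vartheta_*)^{1/2}.$$

Since $K^km\sqrt\vartheta\le C\varsigma$, this proves (15).

**All curves.** Put $Z(t,x)=(S_\Psi-\mathbb ES_\Psi)(\gamma_*(t)+x,e(t))$. Let $\mathcal D_j$ be the partition of $[0,T]$ into $2^j$ equal intervals, and let $j_*$ be the least $j\ge0$ with $2^{-j}\le\vartheta_*$. We may assume $T\le1$.

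Apply (15) to all kernels, all endpoints, all intervals up to level $j_*$, and a polynomially fine net of values of $x$. The bound on $\nabla_u^2\Psi$ extends the result to all $|x|\le\rho$. With high probability,

$$\Big|\int_IZ(t,x)\,dt\Big|+\delta\Big|\int_I\nabla_xZ(t,x)\,dt\Big|\le C\varsigma2^{-j/2}\qquad(I\in\mathcal D_j,\ j\le j_*),\tag{16}$$

$$\delta\int_I|\nabla_xZ(t,x)|\,dt\le C\varsigma\qquad(I\in\mathcal D_{j_*}).\tag{17}$$

For (17) we used $\Phi=\bar\Psi$, for which $\mathbb EU\le Cm\vartheta_*\le C\varsigma$.

Now let $\xi=\gamma-\gamma_*$, and let $\xi_I$ be its value at the left end of $I$. Put

$$\Sigma_j=\sum_{I\in\mathcal D_j}\int_IZ(t,\xi_I)\,dt .$$

By (16), $|\Sigma_0|\le C\varsigma$ and $|\Sigma_{j+1}-\Sigma_j|\le C\varsigma2^{-j/2}\|\xi'\|_1/\delta$ for $j<j_*$. For $I\in\mathcal D_{j_*}$, Fubini's theorem and (17) give

$$\int_I|Z(t,\xi(t))-Z(t,\xi_I)|\,dt\le\int_I|\xi'(t')|\int_I|\nabla_xZ(t,\xi(t'))|\,dt\,dt'\le\frac{C\varsigma}\delta\int_I|\xi'| .$$

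Summing these bounds yields $|\int_0^TZ(t,\xi(t))\,dt|\le C\varsigma(1+\|\xi'\|_1/\delta)$. Since $\|\xi'\|_1\le\|\xi'\|_2$, the lemma follows. ∎

## References

Aamari, E., C. Berenfeld, and C. Levrard (2023). Optimal reach estimation and metric learning. *Annals of Statistics 51*, 1086–1108.

Aamari, E. and C. Levrard (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. *Annals of Statistics 47*, 177–204.

Arias-Castro, E. and P. A. Chau (2020). Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. arXiv:2011.12478.

Aronow, P. M. and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bickel, P. J. and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A 50*, 381–393.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

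Catellier, R. and M. Gubinelli (2016). Averaging along irregular curves and regularisation of ODEs. *Stochastic Processes and their Applications 126*, 2323–2366.

Federer, H. (1959). Curvature measures. *Transactions of the American Mathematical Society 93*, 418–491.

Genovese, C. R., M. Perone-Pacifico, I. Verdinelli, and L. Wasserman (2012). Manifold estimation and singular deconvolution under Hausdorff loss. *Annals of Statistics 40*, 941–963.

Gordon, W. J. (1971). Blending-function methods of bivariate and multivariate interpolation and approximation. *SIAM Journal on Numerical Analysis 8*, 158–177.

Kim, A. K. H. and H. H. Zhou (2015). Tight minimax rates for manifold estimation under Hausdorff loss. *Electronic Journal of Statistics 9*, 1562–1582.

Lytchak, A. (2005). Almost convex subsets. *Geometriae Dedicata 115*, 201–218.

Taupin, J. (2026). Estimation of conformal metrics. arXiv:2602.16466.

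Tenenbaum, J. B., V. de Silva, and J. C. Langford (2000). A global geometric framework for nonlinear dimensionality reduction. *Science 290*, 2319–2323.

Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics 47*, 857–883.
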